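\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\bf Proof\ }}{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}
\newcommand{\ep}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\ii}{{\rm i}}
\newcommand{\tr}{\mathop{\rm Tr}}
\newcommand{\av}[1]{\langle #1\rangle_a}

\title{An entropic Central Limit Theorem without mixing,\\ at almost every frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(X_k)$ be a centred stationary sequence with finite variance and finite
differential entropy rate, which is a function of a stationary sequence with
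trivial tail. We prove that $n^{-1/2}\sum_{k\le n}X_ke^{\ii k\theta}$ converges
to a Gaussian in relative entropy for almost every $\theta$. No mixing
coefficient, higher moment or normal perturbation enters the statement. If the
Fisher information rate is finite, the Fisher information converges as well.
Both facts follow from a theorem on linear images of the sequence, whose weights
satisfy a Lyapunov condition and one spectral bound. Its error per dimension is
uniform in the dimension of the image. Strongly mixing examples show that the
exceptional set of frequencies can contain any given null set, and that an
arbitrarily slow divergence of the entropy per symbol can destroy entropic
convergence at every frequency.
\end{abstract}

\section{Introduction and notation}

Barron \cite{barron} showed that normalised sums of IID random variables with
finite variance converge to the Gaussian in relative entropy as soon as their
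entropy is finite. Johnson and Barron \cite{jb} and Bobkov, Chistyakov and
G\"otze \cite{bcg} obtained the corresponding statement for Fisher information.
This paper asks how much of this survives for a general stationary sequence,
under hypotheses of the same kind.

Entropy methods were applied to dependent variables by Carlen and Soffer
\cite{carlen}, Takano \cite{takano} and Johnson \cite{johnson,fkg}. In
\cite{johnson}, a moment of order above two and a rate of strong mixing give
convergence of Fisher information for sums perturbed by a normal variable. To
reach relative entropy, that paper assumes in addition an integrable bound on
these Fisher informations, uniform in the number of summands, and it raises the
problem of dispensing with the perturbation. The recent advances on conditional
entropy \cite{ma,ye} and on high dimensions \cite{maitre} concern independent
summands.

For the ordinary sum, finite entropy is not enough. Let
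$X_k=\epsilon_k+V_k-V_{k-1}$, where the $\epsilon_k$ are fair signs, the $V_k$
are uniform on $[0,1/2]$, and all are independent. This sequence is bounded and
$1$-dependent, and its entropy rate is at least $-\log2$. But $X_1+\dots+X_n$
lies in $n+2\Z+[-1/2,1/2]$, so its relative entropy distance from the Gaussian
is at least $\log2-o(1)$.

We show that such failures are confined to a null set of frequencies, even
without any mixing condition. The reason is that a finite entropy rate supplies
exactly the kind of bound that is assumed in \cite{johnson}, as an integrable
function of frequency.

Throughout, $X=(X_k)_{k\in\Z}$ is strictly stationary with mean zero and finite
variance. It is real valued unless we say otherwise. Write $\mu$ for normalised
Lebesgue measure on the circle.

\begin{definition}
The sequence $X$ is {\em regular} if $X_k=\varphi((\xi_{k+j})_{j\in\Z})$ for a
measurable $\varphi$ and a stationary sequence $\xi$, with values in a Polish
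space, whose tail $\bigcap_k\sigma(\xi_j:j\le k)$ is trivial.
\end{definition}

Every strongly mixing sequence is regular, whatever its rate. So is every
stationary function of an IID sequence. A regular sequence has a spectral
density $f$, normalised by $\ep X_0X_k=\int e^{\ii k\omega}f\,d\mu$.

\begin{definition}
For a random vector $U$ with covariance $\Sigma$, let $h(U)$ be its differential
entropy ($-\infty$ if there is no density), and $J(U)=\ep|\rho_U(U)|^2$ its
Fisher information, where $\rho_U$ is the score function. Let $D(U)$ be its
relative entropy with respect to the Gaussian with the same mean and covariance,
and let $J_{\rm rel}(U)=J(U)-\tr\Sigma^{-1}$. We say that $X$ has {\em finite
entropy rate} if $\inf_nh(X_1,\dots,X_n)/n>-\infty$, and {\em finite Fisher
information rate} if $\sup_nJ(X_1,\dots,X_n)/n<\infty$.
\end{definition}

\begin{definition}
A {\em frame} of dimension $d$ is a sequence $a=(a_k)_{k\in\Z}$ in $\R^d$ with
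$\sum|a_k|<\infty$ and $\sum a_ka_k^T=I_d$. Put
$\hat a(\omega)=\sum a_ke^{\ii k\omega}$ and, for a function $w\ge0$,
$$U(a)=\sum_ka_kX_k,\qquad L(a)=\frac1d\sum_k|a_k|^4,\qquad
\av{w}=\frac1d\int w\,|\hat a|^2\,d\mu .$$
\end{definition}

Thus $U(a)$ lists $d$ linear statistics with orthonormal weights. Since
$\sum|a_k|^2=d$, we have $\av{1}=1$ and $L(a)\le\max_k|a_k|^2$. Our main
theorems are the following.

\begin{theorem}\label{thm:ent}
Let $X$ be regular, with finite entropy rate. There is an integrable function
$w\ge1$ on the circle with the following property. For all $K,\epsilon>0$ there
is $\delta>0$ such that every frame $a$, of any dimension $d$, with
$\av{w}\le K$ and $L(a)\le\delta$ satisfies
$$D(U(a))\le\epsilon d .$$
Moreover $D(U(a))\le d\av{w}/2$ for every frame.
\end{theorem}

\begin{theorem}\label{thm:fish}
Suppose in addition that $X$ has finite Fisher information rate. Then $w$ and
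$\delta$ can be chosen so that the conditions $\av{w}\le K$ and $L(a)\le\delta$
also give $J_{\rm rel}(U(a))\le\epsilon d$.
\end{theorem}

The integrability of $w$ is all that is needed for the next two results. Regard
$$S_{n,j}(\theta)=\sum_{k=1}^nX_{jn+k}e^{\ii k\theta},\qquad
S_n(\theta)=S_{n,0}(\theta),$$
as vectors in $\R^2$.

\begin{corollary}\label{cor:freq}
Let $X$ be regular, with finite entropy rate. For almost every $\theta$ we have
$f(\theta)>0$, and as $n\to\infty$:
\begin{enumerate}
\item $S_n(\theta)/\sqrt n$ converges to $N(0,f(\theta)I_2/2)$ in relative
entropy, and hence in total variation;
\item $\sup_{N\ge1}N^{-1}D\bigl(S_{n,0}(\theta),\dots,S_{n,N-1}(\theta)\bigr)\to0$;
\item if the Fisher information rate is finite, then
$J(S_n(\theta)/\sqrt n)\to4/f(\theta)$, the Gaussian value.
\end{enumerate}
\end{corollary}

Part 2 says that the whole sampled output of a narrow band filter becomes
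Gaussian in the sense of relative entropy rate. If the weights are spread in
frequency, or if we average over a basis, no exceptional set remains.

\begin{corollary}\label{cor:flat}
Let $X$ be regular, with finite entropy rate.
\begin{enumerate}
\item Along any sequence of frames of fixed dimension with $\sup|\hat a|$
bounded and $\max_k|a_k|\to0$, we have $D(U(a))\to0$. If the Fisher information
rate is finite, then also $J_{\rm rel}(U(a))\to0$.
\item For every $\epsilon>0$ there is $\delta>0$, independent of $n$, with this
property. Let $\Pi_1,\dots,\Pi_r$ be orthogonal projections in $\R^n$ with sum
$I_n$, and let $u_k$ be the coordinate vectors. If
$\sum_{i,k}|\Pi_iu_k|^4\le\delta n$, then
$$\sum_iD\bigl(\Pi_i(X_1,\dots,X_n)\bigr)\le\epsilon n,$$
where each term is computed in the range of $\Pi_i$.
\end{enumerate}
\end{corollary}

For example, the Rudin--Shapiro signs $r_k$ satisfy
$|\sum_{k\le n}r_ke^{\ii k\omega}|\le5\sqrt n$ \cite{rudin}. So this one
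deterministic sequence makes $n^{-1/2}\sum_{k\le n}r_kX_k$ asymptotically
Gaussian in relative entropy for {\em every} regular $X$ with finite entropy
rate. Part 2 applies to Fourier and Hadamard coefficients, divided in any way
into groups of size $o(n)$.

In Corollary \ref{cor:freq}, neither the null set nor the entropy hypothesis can
be improved in the following sense.

\begin{theorem}\label{thm:sharp}
Write $C_n(\theta)={\rm Re}\,S_n(\theta)/\sqrt n$. In each case below there is a
strongly mixing $X$, with all moments finite and a continuous positive spectral
density, such that $C_n(\theta)$ has a normal weak limit for every $\theta$ and
the stated properties hold.
\begin{enumerate}
\item Given a null set $E$: the entropy rate is finite, but
$\limsup_nD(C_n(\theta))=\infty$ for every $\theta\in E$.
\item Given $\psi(n)\ge0$ with $\psi(n)\to\infty$: we have
$h(X_1,\dots,X_n)\ge-n\psi(n)$ for all $n$, but
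$\limsup_nD(C_n(\theta))=\infty$ for every $\theta$.
\end{enumerate}
\end{theorem}

Weak convergence of filtered stationary sequences goes back to Rosenblatt
\cite{rosenblatt}, Mallows \cite{mallows} and Hannan \cite{hannan}. The closest
result to Corollary \ref{cor:freq} is that of Peligrad and Wu \cite{pw}, who
proved weak convergence at almost every frequency. They need no entropy
hypothesis, and their regularity condition for ergodic sequences concerns only
the conditional mean given the remote past. Barrera and Peligrad \cite{bp} gave
a quenched version, and Bj\"orklund \cite{bjorklund} has treated random measures
of completely positive entropy. These are all theorems on weak convergence, which
by Theorem \ref{thm:sharp} does not imply entropic convergence.

For IID variables, Zamir and Feder \cite{zf} showed that $D(U(a))\le dD(X_0)$.
Bounds that decay with the weights were obtained under a Poincar\'e inequality by
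Artstein, Ball, Barthe and Naor \cite{abbn} for $d=1$, and by Bubeck and Ganguly
\cite{bg} for general $d$. In the IID case our $w$ is constant, so Theorem
\ref{thm:ent} contains Barron's theorem for summands of finite entropy. We obtain
no rate of convergence. For dependent variables the theorem covers the ordinary
sum when the Fej\'er means of $w$ are bounded at zero. The example above shows
that this can fail, and a sufficient condition for entropic convergence of
ordinary sums is given after the proof of Theorem \ref{thm:ent}.

\section{Fisher information and the spectrum}

In this section and the next, $X$ may take values in $\R^p$, and then
$U=U(a)=\sum a_k\otimes X_k\in\R^{dp}$. We prove Theorem \ref{thm:ent} in this
generality, since Theorem \ref{thm:fish} uses the case $p=2$. Let $G$ denote a
centred Gaussian with the covariance $\Sigma$ of $U$.

Put $\F_k=\sigma(\xi_j:j\le k)$ and
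$P_k=\ep(\cdot|\F_k)-\ep(\cdot|\F_{k-1})$. Let $V$ be any centred square
integrable stationary function of $\xi$. Triviality of the tail gives
$V_0=\sum_jP_jV_0$, so
$\ep\langle V_0,V_k\rangle=\sum_j\ep\langle P_0V_j,P_0V_{j+k}\rangle$. Hence $V$
has the spectral density
\begin{equation}\label{eq:spec}
g(\omega)=\ep\Bigl|\sum_je^{\ii j\omega}P_0V_j\Bigr|^2,\qquad\mbox{and}\qquad
\ep\Bigl|\sum_ka_k\otimes V_k\Bigr|^2=d\av{g}.
\end{equation}
Here the series in $j$ converges in $L^2(\mu\otimes{\mathbb P})$, and
$\int g\,d\mu=\ep|V_0|^2$. For vectors, $g$ is the trace of the usual matrix
density.

We may adjoin an independent IID sequence to $\xi$ without losing triviality of
the tail. Indeed, the conditional expectation of a product of functions of the
two sequences, given their joint past, factorises, and such products span a dense
subspace of $L^2$. In this way we adjoin independent standard Brownian motions
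$B_k(\cdot)$ in $\R^p$. For $s>0$ set
$$Y^s_k=X_k+B_k(s),\qquad U_s=\sum_ka_k\otimes Y^s_k .$$
Because $a$ is a frame, $U_s$ is $U$ plus an independent $N(0,sI_{dp})$ vector.

We use the standard facts that $J(U_s)$ is nonincreasing in $s$, that
$J(U_s)\le dp/s$, and de Bruijn's identity \cite{barron,carlen}:
\begin{equation}\label{eq:db}
h(U_s)-h(U)=\frac12\int_0^sJ(U_t)\,dt .
\end{equation}
This holds for any vector of finite variance, with the value $+\infty$ allowed.

\begin{definition}
The {\em score sequence} at level $s$ is
$$\rho^s_k=-s^{-1}\,\ep\bigl(B_k(s)\,\big|\,Y^s_j,\ j\in\Z\bigr).$$
Write $\Lambda_s$ for its spectral density, and
$I(s)=\ep|\rho^s_0|^2=\int\Lambda_s\,d\mu$. Put $R^s=\sum_ka_k\otimes\rho_k^s$.
\end{definition}

The score of a sum is a conditional expectation of the joint score, as in
\cite[Section 3]{johnson}. Applying this to the whole sequence gives one function
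of frequency which controls all frames at once.

\begin{proposition}\label{prop:dom}
The score of $U_s$ is $\ep(R^s|U_s)$, and $I(s)=\lim_nJ(Y^s_1,\dots,Y^s_n)/n$.
If the entropy rate is finite, the functions
$g_m=\sum_{j>m}2^{-j}\Lambda_{2^{-j}}$, $m\ge0$, are integrable, with
$\int g_m\,d\mu\to0$. For every frame,
\begin{equation}\label{eq:dom}
h(U_{2^{-m}})-h(U)\le\frac d2\av{g_m}.
\end{equation}
\end{proposition}

\begin{proof}
Differentiating the Gaussian kernel shows that the score of $U_s$ is
$-s^{-1}\ep(U_s-U|U_s)$. As $U_s$ is a function of $Y^s$, this equals
$\ep(R^s|U_s)$. In particular $J(U_s)\le d\av{\Lambda_s}$ by (\ref{eq:spec}).
Now (\ref{eq:dom}) follows from (\ref{eq:db}), on bounding the integral over
$[2^{-j},2^{-j+1}]$ by $2^{-j}J(U_{2^{-j}})$.

The same formula for the score, together with stationarity, gives
$$J(Y^s_1,\dots,Y^s_n)=s^{-2}\sum_{k=1}^n
\ep\bigl|\ep(B_0(s)\,|\,Y^s_{1-k},\dots,Y^s_{n-k})\bigr|^2 .$$
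Each term, with its factor $s^{-2}$, is at most $I(s)$. By martingale convergence
it tends to $I(s)$ as $\min(k,n-k)\to\infty$. This proves the formula for $I(s)$,
and shows that $I$ is nonincreasing. By Fatou's lemma and de Bruijn's identity
for blocks,
$$\frac12\int_0^1I(s)\,ds\le\frac p2\log\bigl(2\pi e(1+\ep|X_0|^2)\bigr)
-\inf_n\frac{h(X_1,\dots,X_n)}n<\infty .$$
Finally $\int g_m\,d\mu=\sum_{j>m}2^{-j}I(2^{-j})\le2\int_0^{2^{-m}}I(s)\,ds$.
\end{proof}

It remains to compare the perturbed sum with a Gaussian. We do this through the
quadratic Wasserstein distance $W_2$. Define
$$X^{(m)}_k=\sum_{|j-k|\le m}P_jX_k,$$
and let $e_m$ be the spectral density of $X-X^{(m)}$. Then
$\int e_m\,d\mu=\ep|X_0-X_0^{(m)}|^2\to0$.

\begin{proposition}\label{prop:w2}
Let $X$ be regular. For all $m\ge0$ and $\eta>0$ there is $\delta>0$ such that
every frame, of any dimension $d$, with $L(a)\le\delta$ satisfies
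$$W_2(U,G)\le\sqrt d\,\bigl(2\av{e_m}^{1/2}+\eta\bigr).$$
\end{proposition}

We prove this in Section \ref{sec:w2}. The passage from $W_2$ to entropy is a
known one \cite{ov,pwu}, and we include the short argument.

\begin{lemma}\label{lem:hwi}
Let $G_s$ be $G$ plus an independent $N(0,sI_{dp})$ vector, and let
$W=W_2(U,G)$. Then
$$h(G_s)-h(U_s)\le W\sqrt{dp/s}+W^2/(2s).$$
\end{lemma}

\begin{proof}
Let $e^{-q}$ be the density of $U_s$. The function $|x|^2/(2s)-q(x)$ is the
logarithm of a Laplace transform, so it is convex. Hence
$$q(y)\le q(x)+\langle\nabla q(x),y-x\rangle+|y-x|^2/(2s).$$
Couple $U$ and $G$ optimally, add the same noise to both, and put $x=U_s$,
$y=G_s$. Take expectations, using $h(G_s)\le\ep q(G_s)$, $\ep q(U_s)=h(U_s)$ and
$\ep|\nabla q(U_s)|^2\le dp/s$.
\end{proof}

\begin{proof}{\bf of Theorem \ref{thm:ent}}
Choose $m_i$ with $\int(e_{m_i}+g_{m_i})\,d\mu\le4^{-i}$, and set
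$$w=1+f+g_0+\sum_{i\ge1}2^i(e_{m_i}+g_{m_i}).$$
This function is integrable. Since $\hat a$ is bounded, (\ref{eq:dom}) shows that
$h(U)>-\infty$, so $\Sigma$ is invertible. As $h(G)\le h(G_s)$, for $s=2^{-m}$ we
have
\begin{equation}\label{eq:split}
D(U)=h(G)-h(U)\le h(G_s)-h(U_s)+\frac d2\av{g_m}.
\end{equation}
Take $m=0$ first. The entropy of $U_1$ is at least that of the added noise, so
$$h(G_1)-h(U_1)\le\tfrac12\log\det(I+\Sigma)\le\tfrac12\tr\Sigma=\tfrac d2\av{f}.$$
This gives $D(U)\le d\av{w}/2$.

Now suppose $\av{w}\le K$, so that $\av{e_{m_i}}$ and $\av{g_{m_i}}$ are at most
$2^{-i}K$ for every $i$. Fix $i$ with $2^{-i}K\le\epsilon$, and put
$s=2^{-m_i}$. Choose $\eta>0$ with $\eta\sqrt{p/s}+\eta^2/(2s)\le\epsilon/2$, and
then $i'$ with $2(2^{-i'}K)^{1/2}\le\eta/2$. Proposition \ref{prop:w2}, applied
with $m_{i'}$ and $\eta/2$, gives $\delta$ such that $L(a)\le\delta$ implies
$W_2(U,G)\le\eta\sqrt d$. Lemma \ref{lem:hwi} and (\ref{eq:split}) then give
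$D(U)\le\epsilon d$.
\end{proof}

The second part of this proof uses $w$ only to make $\av{e_m}$ and $\av{g_m}$
small. Suppose that Hannan's condition $\sum_j\|P_0X_j\|_2<\infty$ holds, and that
the Fisher information matrices of $(X_1,\dots,X_n)$ have operator norm at most
$C$ for all $n$. By (\ref{eq:spec}), $e_m\to0$ uniformly. Convolution decreases
the Fisher information matrix, and $\rho^s$ is the $L^2$ limit of the scores of
finite blocks, so $\Lambda_s\le pC$ and $g_m\le pC2^{-m}$. In that case
$D(U(a))/d\to0$ as $L(a)\to0$ with no spectral restriction, and ordinary sums are
included.

For Fisher information, the idea is to apply Theorem \ref{thm:ent} to the
sequence and its score together. Closeness of the pair to a Gaussian in relative
entropy forces the regression of one on the other to be nearly linear.

\begin{proof}{\bf of Theorem \ref{thm:fish}}
Here $p=1$. For $t<s$, the increments $B(s)-B(t)$ are independent of $(X,B(t))$,
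and $\ep(B_k(t)|X,B(s))=(t/s)B_k(s)$. Therefore
$$\ep(\rho^t_k|Y^s)=-t^{-1}\ep(B_k(t)|Y^s)=\rho^s_k,\qquad
\ep|\rho^t_0-\rho^s_0|^2=I(t)-I(s).$$
By Proposition \ref{prop:dom}, $I(s)\le\sup_nJ(X_1,\dots,X_n)/n<\infty$. So
$\rho^s_k$ converges in $L^2$, as $s\to0$, to a stationary sequence $\rho_k^0$.
Put $R^0=\sum a_k\rho^0_k$, and let $b_s$ be the spectral density of
$\rho^0-\rho^s$. Then $\int b_s\,d\mu\to0$.

For a smooth compactly supported vector field $v$ we have
$\ep\langle R^s,v(U_s)\rangle=-\ep\,{\rm div}\,v(U_s)$. Also $\ep R^sU_s^T=-I_d$.
Letting $s\to0$, we see that $U$ has score $\ep(R^0|U)$ and that
$\ep R^0U^T=-I_d$. For a centred vector $R$, define
$${\cal N}R=\ep(R|U)-\ep(RU^T)\Sigma^{-1}U .$$
The map ${\cal N}$ is an orthogonal projection in $L^2$, and
$J_{\rm rel}(U)=\|{\cal N}R^0\|_2^2$. Hence
\begin{equation}\label{eq:jrel}
J_{\rm rel}(U)\le2\|{\cal N}R^s\|_2^2+2d\av{b_s}.
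\end{equation}

Fix $s>0$, and let $Z_k$ be further independent standard normals. The sequence
$X'_k=(X_k,\rho^s_k+Z_k)$ is regular, centred and square integrable. Its entropy
rate is finite, because
$$h(X'_1,\dots,X_n')\ge h(X_1,\dots,X_n)+nh(Z_0).$$
Its image under $a$ is $(U,V)$, where $V=R^s+\sum a_kZ_k$, and
${\cal N}V={\cal N}R^s$. Jensen's inequality gives ${\rm Cov}(R^s)\le s^{-1}I_d$,
so ${\rm Cov}(V)\le(1+1/s)I_d$.

Under the Gaussian law with the covariance of $(U,V)$, the second component given
the first has mean $\ep(VU^T)\Sigma^{-1}U$ and some covariance
$\Gamma\le(1+1/s)I_d$. The relative entropy of a law with mean $y$ with respect
to $N(y',\Gamma)$ is at least $(y-y')^T\Gamma^{-1}(y-y')/2$. The chain rule for
relative entropy therefore gives
\begin{equation}\label{eq:reg}
\|{\cal N}R^s\|_2^2\le2(1+1/s)\,D(U,V).
\end{equation}

Choose $s_i>0$ with $\int b_{s_i}\,d\mu\le4^{-i}$. Let $w_i$ be the function
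given by Theorem \ref{thm:ent} for $X'$ with $s=s_i$. Add to $w$ the integrable
function
$$\sum_{i\ge1}\Bigl(2^ib_{s_i}+2^{-i}\frac{w_i}{\int w_i\,d\mu}\Bigr).$$
Given $K$ and $\epsilon$, fix $i$ with $2^{1-i}K\le\epsilon/2$. If $\av{w}\le K$,
the last term in (\ref{eq:jrel}) is at most $\epsilon d/2$ for $s=s_i$, and
$\av{w_i}\le2^iK\int w_i\,d\mu$. By Theorem \ref{thm:ent} and (\ref{eq:reg}), the
other term is at most $\epsilon d/2$ once $L(a)$ is small enough.
\end{proof}

\begin{proof}{\bf of Corollary \ref{cor:freq}}
Let $\Delta_n(\omega)=\sum_{k=1}^ne^{\ii k\omega}$, and let
$F_n=|\Delta_n|^2/n$ be the Fej\'er kernel. By the Fej\'er--Lebesgue theorem, for
almost every $\theta\notin\pi\Z$ the means $F_n*w$ are bounded in $n$ at
$\pm\theta$, and $F_n*f(\theta)\to f(\theta)<\infty$. Fix such a $\theta$.

Put $c_k=\sqrt{2/n}\,(\cos k\theta,\sin k\theta)^T$ for $1\le k\le n$, and
$c_k=0$ otherwise. Then $Q_n=\sum c_kc_k^T\to I_2$, and
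$$|\hat c(\omega)|^2=F_n(\omega-\theta)+F_n(\omega+\theta).$$
For large $n$ the frames $a_k=Q_n^{-1/2}c_k$ therefore have $\av{w}$ bounded and
$L(a)=O(1/n)$. The direct sum of $N$ consecutive translates of $a$ is a frame of
dimension $2N$ with the same values of $\av{w}$ and $L(a)$. Since $D$ is
invariant under invertible linear maps, Theorem \ref{thm:ent} gives part 2.

Next, $\ep|S_n(\theta)|^2/n=F_n*f(\theta)\to f(\theta)$. With the complex square,
$$\ep S_n(\theta)^2=\int\Delta_n(\theta+\omega)\Delta_n(\theta-\omega)f(\omega)\,d\mu .$$
At each $\omega$, one of the two kernels is bounded by a constant depending only
on $\theta$. By Cauchy--Schwarz the integral is $O(\sqrt n)$. So the covariance of
$S_n(\theta)/\sqrt n$ tends to $f(\theta)I_2/2$. By (\ref{eq:dom}) with $m=0$,
the entropies $h(U(a))$ are bounded below, which forces $f(\theta)>0$. Part 1 now
follows from part 2 with $N=1$, and part 3 follows from Theorem \ref{thm:fish}.
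\end{proof}

\begin{proof}{\bf of Corollary \ref{cor:flat}}
Part 1 is immediate, since $\av{w}\le d^{-1}\sup|\hat a|^2\int w\,d\mu$.

For part 2, let $a^i$ be the frame formed by the vectors $\Pi_iu_k$, $k\le n$, in
the range of $\Pi_i$. Call its dimension $d_i$. Then $\sum_i|\hat a^i|^2=n$
everywhere, and $\sum_id_iL(a^i)\le\delta n$. Choose $M$ so that $w'=(w-M)_+$ has
integral at most $\epsilon/3$. Let $\delta_1$ be given by Theorem \ref{thm:ent}
for $2M$ and $\epsilon/3$.

If $\langle w'\rangle_{a^i}>M$, then
$D(U(a^i))\le d_i\langle w'\rangle_{a^i}$, and these terms sum to at most
$n\int w'\,d\mu\le\epsilon n/3$. All other indices have
$\langle w\rangle_{a^i}\le2M$. Those with $L(a^i)\le\delta_1$ contribute at most
$\epsilon n/3$. The rest have $D(U(a^i))\le Md_i$ and contribute at most
$Mn\delta/\delta_1$. Take $\delta=\epsilon\delta_1/(3M)$.
\end{proof}

\section{Proof of the transport bound}\label{sec:w2}

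We combine martingale approximation in the manner of Gordin \cite{gordin} and
Hannan \cite{hannan} with Lindeberg's replacement method. To keep the error
proportional to the dimension, we use test functions whose Hessian is bounded in
operator norm. These suffice because of the following inequality of
Bo{\l}botowski and Bouchitt\'e \cite{bb}, which we prove for completeness.

\begin{lemma}\label{lem:zol}
For square integrable random vectors $V,V'$ in $\R^N$,
$$W_2(V,V')^2\le4\sup_\phi\bigl(\ep\phi(V')-\ep\phi(V)\bigr),$$
where the supremum is over functions $\phi$ with $1$-Lipschitz gradient.
\end{lemma}

\begin{proof}
For an optimal coupling there is a proper lower semicontinuous convex function
$\Phi$ with $V'\in\partial\Phi(V)$ almost surely \cite[Chapter 2]{villani}. Its
Moreau envelope $\Phi_1(z)=\min_x\{\Phi(x)+|z-x|^2/2\}$ is convex with
$1$-Lipschitz gradient, and $\nabla\Phi_1(x+y)=y$ whenever
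$y\in\partial\Phi(x)$. So $\phi(z)=\Phi_1(2z)/2-|z|^2/2$ has Hessian between $-I$
and $I$. For such a pair $x,y$, put $z=(x+y)/2$ and $v=(y-x)/2$. Then
$\nabla\phi(z)=v$, and
$$\phi(y)-\phi(x)=\int_{-1}^1\langle\nabla\phi(z+tv),v\rangle\,dt
\ge|v|^2\int_{-1}^1(1-|t|)\,dt=\frac{|y-x|^2}4 .$$
Take expectations.
\end{proof}

\begin{proof}{\bf of Proposition \ref{prop:w2}}
Let $U'=\sum a_k\otimes X_k^{(m)}$, and let $G'$ be a centred Gaussian with the
same covariance. By (\ref{eq:spec}), $\ep|U-U'|^2=d\av{e_m}$. A Gaussian pair
with the joint covariance of $(U,U')$ shows that $W_2(G,G')^2\le d\av{e_m}$ too.
By Lemma \ref{lem:zol}, it is enough to prove that
\begin{equation}\label{eq:goal}
d^{-1}|\ep\phi(U')-\ep\phi(G')|\to0\quad\mbox{as }L(a)\to0,
\end{equation}
uniformly in $d$, in the frame, and in $\phi$ with $1$-Lipschitz gradient.

The vectors $\zeta_j=(P_jX_{j+i})_{|i|\le m}$ are stationary martingale
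differences in the fixed space $\R^{(2m+1)p}$. Let $C$ be their covariance.
Rearranging the sum gives $U'=\sum_jA_j\zeta_j$, where
$A_jz=\sum_{|i|\le m}a_{j+i}\otimes z_i$. In operator norm,
$\|A_j\|\le\alpha_j$, where $\alpha_j^2=\sum_{|i|\le m}|a_{j+i}|^2$, and
\begin{equation}\label{eq:alpha}
\sum_j\alpha_j^2=(2m+1)d,\qquad\sum_j\alpha_j^4\le(2m+1)^2dL(a).
\end{equation}
We can take $G'=\sum_jA_j\gamma_j$, where the $\gamma_j$ are independent $N(0,C)$
vectors, independent of $\xi$.

Fix $\tau>0$, and let $\phi_\tau$ be the convolution of $\phi$ with
$N(0,\tau I_{dp})$. Then $|\phi_\tau-\phi|\le\tau dp/2$. Put
$$\phi^j(x)=\ep\phi_\tau\Bigl(x+\sum_{i>j}A_i\gamma_i\Bigr),\qquad
H_j=\nabla^2\phi^j,\qquad T_j=\sum_{i\le j}A_i\zeta_i .$$
Convolving a function bounded by $1$ with $N(0,\tau I)$ gives a
$\tau^{-1/2}$-Lipschitz function, in any dimension. Applying this to the second
derivative of $\phi$ in each unit direction, we obtain
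\begin{equation}\label{eq:hess}
\|H_j(x)\|\le1,\qquad\|H_j(x)-H_j(y)\|\le\min(2,|x-y|/\sqrt\tau).
\end{equation}
Since $\phi_\tau$ has quadratic growth and all the series converge in $L^2$,
$$\ep\phi_\tau(U')-\ep\phi_\tau(G')=\sum_j
\ep\bigl(\phi^j(T_{j-1}+A_j\zeta_j)-\phi^j(T_{j-1}+A_j\gamma_j)\bigr).$$

Expand each term to second order about $T_{j-1}$. The first order terms have mean
zero. By (\ref{eq:hess}), the remainder for an increment $y$ is at most
$|y|^2\min(1,|y|/\sqrt\tau)$. The second order terms contribute
\begin{equation}\label{eq:second}
\tfrac12\,\ep\tr\bigl(A_j^TH_j(T_{j-1})A_j\,(\zeta_j\zeta_j^T-C)\bigr).
\end{equation}
Fix $r\ge1$. If $T_{j-1}$ is replaced by $T_{j-r}$ in (\ref{eq:second}), then
conditioning on $\F_{j-r}$ bounds the modulus of the result by
$\alpha_j^2\kappa_r$, where
$$\kappa_r=\ep\bigl\|\ep(\zeta_0\zeta_0^T|\F_{-r})-C\bigr\|_{\rm trace}.$$
The tail is trivial, so $\kappa_r\to0$ by reverse martingale convergence.

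To bound the remaining errors, put
$$\beta_j=\sum_{j-r<i\le j}\alpha_i,\qquad
M_j=|\gamma_j|+\max_{j-r<i\le j}|\zeta_i| .$$
Each of $|A_j\zeta_j|$, $|A_j\gamma_j|$ and $|T_{j-1}-T_{j-r}|$ is at most
$\beta_jM_j$. So the two remainders and the cost of the replacement total at most
$\alpha_j^2\chi(\beta_j)$, where
$$\chi(t)=3\,\ep\bigl[(M_0^2+\tr C)\min(1,tM_0/\sqrt\tau)\bigr].$$
The function $\chi$ does not depend on $a$, $d$ or $\phi$. It is bounded and
nondecreasing, and $\chi(t)\to0$ as $t\to0$. For any $t>0$ we have
$\chi(\beta_j)\le\chi(t)+\|\chi\|_\infty\beta_j^2/t^2$, while Cauchy--Schwarz
gives $\sum\alpha_j^2\beta_j^2\le r^2\sum\alpha_j^4$. Using (\ref{eq:alpha}), we
conclude that
$$\frac{|\ep\phi(U')-\ep\phi(G')|}d\le\tau p+(2m+1)(\kappa_r+\chi(t))
+\frac{\|\chi\|_\infty r^2(2m+1)^2}{t^2}L(a).$$
Choose $\tau$ small, then $r$ large, then $t$ small, and finally $L(a)$ small.
This proves (\ref{eq:goal}).
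\end{proof}

\section{Construction of exceptional frequencies}

To prove Theorem \ref{thm:sharp} we build a sequence which, on rare long
stretches of time, carries almost no power in some band. Weak convergence does
not detect these stretches, but relative entropy does.

Let $E_1,E_2,\dots$ be closed arcs with $\mu(E_k)=\ell_k\in(0,1/4]$, and let
$c_k$ be positive numbers tending to infinity. Both will be specified at the end.
Put $p_k=2^{-k-1}$ for $k\ge0$, and $\eta_k=\exp(-c_k/p_k)$ for $k\ge1$. Let
$E_k^*$ be the union of the arc concentric with $E_k$, of twice its length, and
the reflection of that arc under $\omega\mapsto-\omega$. Thus
$\mu(E_k^*)\le4\ell_k$. Let $f_k$ equal $\eta_k$ on $E_k^*$ and $1$ elsewhere.
Choose $n_k\ge k$ so that
\begin{equation}\label{eq:notch}
F_{n_k}*f_k\le2\eta_k\quad\mbox{on }E_k,
\end{equation}
and put $N_k=2n_k$. Finally put $f_0=1$ and $N_0=1$.

Partition $\Z$ into blocks by a stationary renewal process, in which a block has
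type $k$ with probability proportional to $p_k/N_k$, and then has length $N_k$. A
given site lies in a block of type $k$ with probability $p_k$, at a uniform
position. Given the partition, fill the blocks independently. A block of type $k$
receives $N_k$ consecutive terms of a centred stationary Gaussian sequence with
spectral density $f_k$. Call the resulting sequence $X$.

\begin{lemma}\label{lem:ex}
The sequence $X$ is strongly mixing, with all moments finite and a continuous
spectral density $f\ge1/2$. For every $\theta$, $C_n(\theta)$ has a normal weak
limit. Moreover
\begin{equation}\label{eq:exent}
\frac{h(X_1,\dots,X_n)}n\ge-2\sum_{k:\,\ell_k>1/(8n)}c_k\ell_k,
\end{equation}
and $\limsup_nD(C_n(\theta))=\infty$ whenever $\theta$ lies in infinitely many of
the $E_k$.
\end{lemma}

\begin{proof}
The type and contents of the current block, together with the position in it,
form a stationary Harris chain. It is aperiodic because $N_0=1$. So $X$ is
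strongly mixing \cite{bradley}. Given the partition, $X$ is Gaussian with
covariance at most the identity, so all moments are finite. Its spectral density
is the uniformly convergent sum $f=\sum_kp_kF_{N_k}*f_k\ge p_0$.

Let $v_n$ be the conditional variance of $C_n(\theta)$ given the partition.
Blocks of type greater than $r$ contribute at most $\sum_{k>r}p_k$ to $\ep v_n$.
The contribution of the other blocks is a finite sum, over lags, of averages of
bounded strongly mixing sequences with bounded deterministic weights. Its
variance therefore tends to zero. Thus $v_n-\ep v_n\to0$ in $L^1$. As in the
proof of Corollary \ref{cor:freq}, $\ep v_n$ tends to $f(\theta)/2$ for
$\theta\notin\pi\Z$, and to $f(\theta)$ otherwise. This proves weak convergence,
with limiting variance at least $1/4$.

Let $\Gamma$ be the covariance of $l\le n$ consecutive terms from a block of type
$k\ge1$. Its eigenvalues are $\int f_k|\hat b|^2\,d\mu$, where $b$ runs over an
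orthonormal basis of eigenvectors, and $\sum_b|\hat b|^2=l$. By Jensen's
inequality,
$$\log\det\Gamma\ge l\int\log f_k\,d\mu\ge-4l\ell_kc_k/p_k .$$
If $\ell_k\le1/(8n)$, each eigenvalue is at least $1-l\mu(E_k^*)\ge1/2$, so the
entropy of these $l$ terms is nonnegative. The same is true of a block of type
$0$. Conditioning on the partition reduces entropy, and the expected number of
sites of type $k$ in $[1,n]$ is $np_k$. This gives (\ref{eq:exent}).

Now let $\theta\in E_k$ and $n=n_k$. With probability at least $p_k/2$, the
interval $[1,n]$ lies inside one block of type $k$. Given this event,
$C_n(\theta)$ has second moment at most $2\eta_k$, by (\ref{eq:notch}). Markov's
inequality gives
$${\mathbb P}\bigl(|C_n(\theta)|\le2\sqrt{\eta_k}\bigr)\ge p_k/4 .$$
For fixed $\theta$ and large $k$ the variance of $C_n(\theta)$ exceeds $1/5$, so
the matching Gaussian gives this interval probability at most $4\sqrt{\eta_k}$.
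By data processing applied to this event,
$$D(C_{n_k}(\theta))\ge\frac{p_k}4\log\frac1{4\sqrt{\eta_k}}-\log2
\ge\frac{c_k}8-2 .$$
The right side tends to infinity with $k$.
\end{proof}

\begin{proof}{\bf of Theorem \ref{thm:sharp}}
For part 1, cover each point of the null set $E$ infinitely often by arcs with
$\sum\ell_k<\infty$. Choose $c_k\to\infty$ so slowly that
$\sum c_k\ell_k<\infty$, and apply Lemma \ref{lem:ex}.

For part 2, take increasing integers $q_r\ge4$ such that $\psi(n)\ge r(r+1)$
whenever $8n>q_r$. For $r=1,2,\dots$ in turn, list $q_r$ equal arcs covering the
circle, and give each of them $c_k=r$. Every $\theta$ lies in infinitely many
arcs. The right side of (\ref{eq:exent}) is
$-2\sum_{r:\,q_r<8n}r\ge-\psi(n)$, as required.
\end{proof}

\end{document}
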